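# RESTARTED MOMENTUM WITH CYCLICAL STEP SIZES IS NEARLY SAMPLE-OPTIMAL FOR HIGHLY SMOOTH PROBLEMS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The momentum term in stochastic gradient descent with momentum (SGD+M) can be read as a variance-reduced gradient. It has been suggested that SGD+M should therefore match the speed of variance reduction methods and profit from cyclical step sizes. We show that on highly smooth problems in fixed dimension it can nearly reach the statistical limit. Our method runs the ordinary SGD+M recursion in restarted stages with nested cyclical step sizes, and discards any stage whose momentum was small. For every dimension $d$ and every $\delta>0$, it finds a point with gradient norm at most $\epsilon$ with high probability from $O(\epsilon^{-2-\delta})$ stochastic gradients of bounded variance. The objective must have a bounded sublevel set and $k(d,\delta)$ bounded derivatives, and the constants depend on $d$. No convexity, Łojasiewicz inequality or convergence of the iterates is assumed. The exponent is below the $3$ guaranteed by variance reduction methods, and no algorithm has an exponent below $2$. When the noise law may depend on the current step size, which our upper bound allows, the iterates of plain SGD need $\Omega(\epsilon^{-9/4})$ steps in dimension two. This holds even with adaptive step sizes in $[0,1]$ and arbitrary returns to earlier iterates.

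## 1 INTRODUCTION

Momentum and step size schedules that repeatedly rise and fall are two standard additions to stochastic gradient descent (SGD). Standard nonconvex theory gives credit to neither. To reach an *$\epsilon$-stationary point*, meaning one with gradient norm at most $\epsilon$, the usual bounds for both SGD and SGD with momentum (SGD+M) are $O(\epsilon^{-4})$ stochastic gradients (Ghadimi & Lan, 2013; Liu et al., 2020). Variance reduction methods need $O(\epsilon^{-3})$, at the price of evaluating each sample at two points (Fang et al., 2018; Cutkosky & Orabona, 2019).

The paper *Momentum as variance-reduced stochastic gradient* (Anonymous, n.d.) offers one explanation for both practices. It shows that if the iterates converge and move slowly enough, then the error of the momentum as a gradient estimator vanishes. It goes on to argue informally that an accurate momentum permits a larger step size, that a later decrease of the step size restores accuracy, and that SGD+M should then be about as fast as variance reduction methods. No rate is proved there. This raises the question:

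*How fast can SGD+M be if its step size cycles are controlled by the momentum itself?*

In this work we show that, for sufficiently smooth objectives with a bounded sublevel set in fixed dimension, $O(\epsilon^{-2-\delta})$ samples suffice for any $\delta>0$. Estimating a single gradient to accuracy $\epsilon$ already costs $\Omega(\epsilon^{-2})$ samples, so the whole optimization costs little more than checking its answer. The method uses each sample once, never evaluates the objective, and stores a constant number of vectors.

The difficulty is that the momentum estimates the gradient only when the step size is tiny, whereas progress along a flat valley requires a large one. With a large step size, the momentum averages gradients taken at distant points. It can then be small even though none of these points is nearly stationary, and we have to bound the cost of such false alarms.

We do so in two steps. First, we prove a quantitative Sard theorem in which the momentum takes the place of the gradient. It implies that the points at which the momentum is small fall into a few classes, on each of which the objective is nearly affine. Second, we show that every step size at which false alarms keep recurring uses up one linearly independent direction. They therefore cannot keep recurring at $d+1$ nested step sizes.

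We also show that the momentum cannot be dropped. Under the same assumptions, which let the noise law depend on the step size, plain SGD is polynomially slower.

Section 2 gives the setting and the algorithm, and Section 3 states the main result. Section 4 discusses earlier work, Section 5 gives the lower bound for plain SGD, and Section 6 discusses limitations. Complete proofs are in Appendix A.

## 2 PRELIMINARIES

We seek an $\epsilon$-stationary point of a function $F:\mathbb R^d\to\mathbb R$, starting from $x_{\rm init}$. The main example is $F(x)=\mathbb E_{\xi\sim\mathcal D}[f_\xi(x)]$. We write $\|\cdot\|$ for the Euclidean norm and $B_R$ for the closed ball of radius $R$ about the origin.

**Assumption 1** (with order $k$ and constant $G\ge1$)**.** *The function $F$ is $\mathcal C^k$, the set $\{x\mid F(x)\le F(x_{\rm init})+1\}$ lies in $B_G$, and all partial derivatives of $F$ of orders $0,\dots,k$ are bounded in absolute value by $G$ on $B_{G+1}$.*

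A coercive $\mathcal C^\infty$ function satisfies Assumption 1 for every $k$, with some $G$.

**Assumption 2.** *A stochastic gradient at $x$ has the form $\nabla F(x)+e$. If $x\in B_G$, then conditionally on everything determined before the draw, including the step size, $\mathbb Ee=0$ and $\mathbb E\|e\|^2\le\sigma^2$.*

This covers $\nabla f_\xi(x)$ with independent samples and locally bounded variance. The individual $f_\xi$ need not be smooth.

The algorithm takes $\epsilon\in(0,1)$ and an integer $U>(3d+1)(d+1)$. It sets

$$
b=\lceil\epsilon^{-2/U^3}\rceil,\qquad \lambda=b^{U^2},\qquad n=\lambda^{U+d+7}.
$$

For each *level* $u=0,\dots,U$, it uses the step size and the threshold

$$
\eta_u=\lambda^u/n,\qquad \theta_u=\epsilon\, b^{-u-1}. \tag{1}
$$

A *stage* at level $u$ starts from the current point $x$, sets $x^0=x$ and $m^0=0$, and performs $n$ steps of SGD+M with momentum weight $1/n$:

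$$
\begin{cases}m^{t+1}=\left(1-\frac1n\right)m^t+\frac1n\left(\nabla F(x^t)+e^{t+1}\right),\\ x^{t+1}=x^t-\eta_u m^{t+1},\end{cases}\qquad 0\le t<n. \tag{2}
$$

Let $\rho=\left(\frac1n\sum_{t=1}^n\|m^t\|^2\right)^{1/2}$. If $\rho>\theta_u$, the stage is *accepted* and the current point becomes $x^n$. Otherwise it is *rejected* and the current point remains $x$.

**Algorithm 1.**

- $\mathrm{Run}(u)$: perform stages at level $u$ until one is rejected or $\lambda^{d+2}$ have been accepted.
- $\mathrm{Cycle}(u)$: perform $b^U$ *rounds*. A round is $\mathrm{Run}(u)$ followed, if $u\ge1$, by $\mathrm{Cycle}(u-1)$.
- Main routine: execute $\mathrm{Cycle}(U)$, stopping early at the first rejection at level $0$. Return the current point.

The algorithm does not need to know $G$ or $\sigma$.

## 3 ANALYSIS

We begin with the two existing results that the proof uses.

**Proposition 1** (Fefferman & Shvartsman, 2018, Theorem 1.1)**.** *Let $\mathcal M$ be a metric space, let $\Lambda>0$, and let $\mathcal K_t\subset\mathbb R^d$ be nonempty, compact and convex for each $t\in\mathcal M$. Suppose that on every subset of $\mathcal M$ with at most $2^d$ points there is a $\Lambda$-Lipschitz selection $t\mapsto w_t\in\mathcal K_t$. Then there is a $\gamma\Lambda$-Lipschitz selection on $\mathcal M$, where $\gamma$ depends only on $d$.*

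A *semialgebraic family* of sets or maps consists of the fibers of one semialgebraic set or map over a finite-dimensional parameter.

**Proposition 2** (see van den Dries, 1998, Chapters 2, 3, 6 and 7)**.**

1. *A set defined from polynomial inequalities by Boolean operations and quantifiers over real variables is semialgebraic.*
2. *In a semialgebraic family of subsets of $\mathbb R$, the number of connected components is bounded.*
3. *A point can be chosen from each nonempty member of a semialgebraic family as a semialgebraic function of the parameter.*
4. *For a semialgebraic family of functions $[0,1]\to\mathbb R$, there is a number $P$ such that, after at most $P$ points are removed, each member is $\mathcal C^1$ and monotone on every remaining interval.*

Our main result is the following.

**Theorem 1.** *Fix $d\ge1$ and an integer $U>(3d+1)(d+1)$. Let Assumptions 1 and 2 hold with*

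$$
k=1+2^{d+1}(2^d+1)\,d\,U^3(U^3+2).
$$

*There are $C,\epsilon_0>0$, depending only on $(d,U,G,\sigma)$, such that for all $\epsilon\le\epsilon_0$, Algorithm 1 uses at most*

$$
C\,\epsilon^{-2-(4d+22)/U}
$$

*stochastic gradients. With probability at least $1-C\epsilon^{2/U}$, it returns an iterate $\hat x$ with $\|\nabla F(\hat x)\|\le\epsilon$.*

*Proof sketch.* An energy estimate shows that an accepted stage at level $u$ decreases $F$ by at least $\theta_u/5$ per unit of distance moved. A rejection at level $0$ certifies stationarity.

In a rejected stage at any level, the deviations of the gradients from their mean nearly cancel against every Lipschitz vector field. By Proposition 1, this fact is witnessed by $2^d$ iterates. After Taylor approximation the witnesses form semialgebraic sets, and a Sard-type argument applies. We find that the rejected stages fall into a few classes, on each of which $F$ is nearly affine with slope $O(\theta_u)$.

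If all runs at $d+1$ nested levels ended in rejections, the pigeonhole principle would give $d+1$ linearly independent slope vectors in $\mathbb R^d$. So, unless the algorithm stops, every cycle contains a full run at a level close to its own. In $\mathrm{Cycle}(U)$, such a run would decrease $F$ by more than its range. □

**Remark 1.**

1. *Taking $U\ge(4d+22)/\delta$ gives $O(\epsilon^{-2-\delta})$ samples. For a coercive $\mathcal C^\infty$ objective, every $\delta>0$ is possible.*

2. *No algorithm has an exponent below $2$. The functions $(x\pm2\epsilon)^2/2$ have no common $\epsilon$-stationary point. With standard Gaussian noise, the laws of $N$ replies under the two functions have Kullback–Leibler divergence $8N\epsilon^2$. By Pinsker's inequality, success with probability $2/3$ on both requires $N\ge1/(36\epsilon^2)$.*

3. *Variance reduction enters through the energy estimate. Over $n$ steps of (2), the noise adds energy of order $\eta\sigma^2$. The corresponding term in the descent lemma for SGD is of order $n\eta^2\sigma^2$, which is larger by the factor $\lambda^u$ at level $u$.*

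## 4 RELATED WORKS

Dimension-free guarantees for stochastic gradient methods on nonconvex problems stop at the exponent $3$. SPIDER and STORM attain it, the latter up to logarithmic factors, using smooth sample losses and two evaluations per sample (Fang et al., 2018; Cutkosky & Orabona, 2019). With one evaluation per sample, a Lipschitz Hessian gives the exponent $3.5$ (Fang et al., 2019; Cutkosky & Mehta, 2020). With $p$-th order smoothness, momentum built from several extrapolated points gives $3+1/p$ (He, 2024). The lower bounds $\Omega(\epsilon^{-4})$ and $\Omega(\epsilon^{-3})$ of Arjevani et al. (2023) use a dimension that grows with $1/\epsilon$, so they do not conflict with Theorem 1. For convex problems, the exponent $2$ is attained up to logarithms (Foster et al., 2019).

Another line of work assumes a Łojasiewicz inequality and obtains convergence of the iterates or rates that depend on its exponent (Dereich & Kassing, 2021; Fatkhullin et al., 2022; Qiu et al., 2024; Kassing & Kruse, 2026). Smooth functions need not satisfy such an inequality. Theorem 1 does not use one, and it is uniform over the class in Assumption 1.

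With exact oracles, low dimension has been exploited by searching grids (Vavasis, 1993; Bubeck & Mikulincer, 2020). In our setting too, the exponent $2+\delta$ can be reached by estimating $\nabla F$ on all of $B_G$ through local polynomial regression (cf. Stone, 1982). Thus Theorem 1 does not improve the oracle complexity of the class. Its content is that the momentum recursion attains this complexity without a grid or a model of $F$. To our knowledge, no exponent below $3$ was known for a method of SGD, momentum or variance reduction type on general smooth nonconvex problems in every fixed dimension.

Several ingredients come from earlier work. Bounding the distance traveled by the energy lost is the "improve or localize" principle of Jin et al. (2018), which Li & Lin (2023) combine with restarts. Lemma 2 is a form of the virial identity of mechanics, and Yaida (2019) derived related identities for SGD. Lowering the step size when a stationarity test fires goes back at least to Pflug (1983). Cyclical step sizes are due to Smith (2017), and our nesting resembles the restart sequence of Luby et al. (1993). Lemma 3 follows Yomdin (1983) in reducing near-critical values to polynomials on small cubes, and Kurdyka (1998) in following a definable curve across level sets. The new steps are the extension of this argument from gradients to momentum and the dimension count in Lemma 5.

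## 5 COMPARISON WITH PLAIN SGD

Algorithm 1 adapts its step sizes and sometimes returns to an earlier iterate, so we give SGD the same freedom. At each step, *SGD with rollback* selects any previously computed point $x$ and any $\eta\in[0,1]$, both as functions of the past. It then draws a stochastic gradient $\hat g$ at $x$ and computes the new point $x-\eta\hat g$.

**Theorem 2.** *For every $k$ there is $G$ with the following property. For every $\epsilon\le10^{-5}$, there are $F\in\mathcal C^\infty(\mathbb R^2)$, an initial point, and noise whose law depends on the current point and step size, such that:*

1. *Assumptions 1 and 2 hold with $\sigma=1$;*
2. *every SGD method with rollback has $\|\nabla F\|>\epsilon$ at all points computed in its first $(3\epsilon)^{-9/4}/20$ steps.*

For $d=2$ and $U>120$, Algorithm 1 is polynomially faster on these same instances.

The instance has two parallel valleys with opposite slopes. When the step size is not tiny, the slope along a valley is delivered only by rare large gradients, and each of these also throws the iterate into the other valley. Hiding a gradient in rare large samples is a device of Arjevani et al. (2023). Noise tailored to the step sizes of SGD appears in Drori & Shamir (2020).

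## 6 DISCUSSIONS

We have shown that the mechanism proposed by Anonymous (n.d.), supplemented with restarts and a rejection test, gives a nearly optimal sample exponent on highly smooth problems in fixed dimension.

The result has clear limits. The required smoothness is exponential in $d$, and the constants are far too large to predict behavior at practical accuracies. We do not treat a fixed schedule without rejections. Theorem 2 concerns iterates rather than their averages, and its noise is not identically distributed.

We do not know whether the rejections can be removed, how little smoothness suffices, or whether the separation from SGD persists for identically distributed samples.

## REPRODUCIBILITY STATEMENT

This work is theoretical and reports no experiments. Apart from Propositions 1 and 2 and textbook inequalities, Appendix A proves everything needed for Theorems 1 and 2.

## REFERENCES

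Anonymous. Momentum as variance-reduced stochastic gradient. Manuscript under double-blind review, n.d.

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

S. Bubeck and D. Mikulincer. How to trap a gradient flow. In *COLT*, 2020.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. In *ICML*, 2020.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. In *NeurIPS*, 2019.

S. Dereich and S. Kassing. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385, 2021.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. In *ICML*, 2020.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

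C. Fang, Z. Lin, and T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. In *COLT*, 2019.

I. Fatkhullin, J. Etesami, N. He, and N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. In *NeurIPS*, 2022.

C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geometric and Functional Analysis*, 28, 2018. arXiv:1801.00325.

D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. In *COLT*, 2019.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23, 2013.

C. He. A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. arXiv preprint, 2024.

C. Jin, P. Netrapalli, and M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. In *COLT*, 2018.

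S. Kassing and T. Kruse. Optimal asymptotic rates for (stochastic) gradient descent under the local PL-condition: A geometric approach. arXiv:2605.14663, 2026.

K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48, 1998.

H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *Journal of Machine Learning Research*, 24, 2023.

Y. Liu, Y. Gao, and W. Yin. An improved analysis of stochastic gradient descent with momentum. In *NeurIPS*, 2020.

M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47, 1993.

G. Ch. Pflug. On the determination of the step size in stochastic quasigradient methods. IIASA technical report, 1983.

J. Qiu, B. Ma, and A. Milzarek. Convergence of SGD with momentum in the nonconvex case: A time window-based analysis. arXiv:2405.16954, 2024.

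L. N. Smith. Cyclical learning rates for training neural networks. In *WACV*, 2017.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.

S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 3, 1993.

S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. In *ICLR*, 2019.

Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264, 1983.

## A PROOFS

In Sections A.1–A.4, $C$ and the constants in $O(\cdot)$ depend only on $(d,U,G,\sigma)$ and may change from line to line. We take $\epsilon$ small enough, and hence $b$ large enough, in terms of these quantities.

### A.1 Notation and the good event

For level $u$, define a time scale, a length scale and an energy scale by

$$
\tau_u=n\eta_u=\lambda^u,\qquad \ell_u=\tau_u\theta_u,\qquad E_u=\tau_u\theta_u^2 .
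$$

We drop the subscript when the level is fixed. Let $Z=\lambda^{d+5}$ and $\nu^2=Z/n=\lambda^{-U-2}$. Since $U\ge9$ and $\epsilon^{-2}\le\lambda^U\le C\epsilon^{-2}$, at every level we have

$$
\lambda\nu^2\le\theta^2,\qquad \tau\nu^2\le\lambda^{-2},\qquad \eta\le\lambda^{-1},\qquad \epsilon^3\le\min\{E,\theta b^{-3}\},\qquad \ell\ge b^{-U^3}. \tag{3}
$$

Moreover, $E_u=\lambda b^{-2}E_{u-1}\ge E_{u-1}$.

There are at most $2b^{U(U+1)}\le\lambda^2$ runs, and hence at most $\lambda^{d+4}$ stages. The number of stochastic gradients is therefore at most

$$
\lambda^{U+2d+11}\le C\epsilon^{-2-(4d+22)/U}. \tag{4}
$$

**Localization.** Let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals $1$ on $B_G$ and is supported in $B_{G+1}$. Replace $F$ by $\chi F+(1-\chi)(F(x_{\rm init})+2)$, and set the noise to zero from the first time an iterate leaves $B_G$. The new function exceeds $F(x_{\rm init})+1$ outside $B_G$, and its derivatives up to order $k$ are bounded by $C$ everywhere. The modified and original processes agree until the first exit from $B_G$. Lemma 1 shows that no exit occurs on the good event defined next, so it suffices to analyze the modified process.

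**The good event.** Within a stage, write

$$
S_s=\sum_{t=1}^se^t,\qquad V_s=\sum_{t<s}\|m^t\|^2,\qquad M_s=\sum_{t<s}\langle m^t,e^{t+1}\rangle .
$$

Call the stage *good* if, for all $s\le n$,

$$
\sum_{t=1}^n\|e^t\|^2\le nZ,\qquad \|S_s\|\le n\nu,\qquad |M_s|\le\tfrac18(V_s+Z). \tag{5}
$$

Condition on the history before the stage. By the Markov and Doob inequalities, each of the first two conditions fails with probability at most $\sigma^2/Z$.

Suppose the third condition fails at some $s$, and let $j\ge0$ satisfy $2^jZ\le V_s+Z<2^{j+1}Z$. Then the martingale

$$
\sum_{t<s}\mathbf 1\{V_{t+1}\le2^{j+1}Z\}\,\langle m^t,e^{t+1}\rangle
$$

exceeds $2^jZ/8$ in absolute value. Its variance is at most $2^{j+1}Z\sigma^2$, so by Doob's inequality this has probability at most $128\sigma^22^{-j}/Z$. Summing over $j$, we see that a stage fails to be good with conditional probability at most $C/Z$.

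Let $\mathcal G$ be the event that all executed stages are good. A union bound gives

$$
\mathbb P(\mathcal G)\ge1-C/\lambda\ge1-C\epsilon^{2/U}. \tag{6}
$$

From here to the end of Section A.4, we argue deterministically on $\mathcal G$.

### A.2 A single stage

**Lemma 1.** *All iterates lie in $B_G$. An accepted stage starting at $x$ satisfies*

$$
F(x)-F(x^n)\ge\tfrac15\max\{E,\ \theta\|x^n-x\|\}. \tag{7}
$$

*A rejected stage starting at $x$ satisfies*

$$
\max_t\|x^t-x\|\le\ell,\qquad \frac1n\sum_{t<n}|F(x^t)-F(x)|\le CE. \tag{8}
$$

*Proof.* Let $\hat g=\nabla F(x^t)+e^{t+1}$, so that $m^{t+1}-m^t=(\hat g-m^t)/n$. Then

$$
\begin{aligned}
\tfrac\tau2\left(\|m^{t+1}\|^2-\|m^t\|^2\right)&=\eta\langle m^t,\hat g-m^t\rangle+\tfrac{\eta}{2n}\|\hat g-m^t\|^2,\\
F(x^{t+1})-F(x^t)&=-\eta\langle\nabla F(x^t),m^t\rangle-\tfrac\eta n\langle\nabla F(x^t),\hat g-m^t\rangle+O(\eta^2\|m^{t+1}\|^2).
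\end{aligned}
$$

The sum of the two right-hand sides is

$$
-\eta\|m^t\|^2+\eta\langle m^t,e^{t+1}\rangle+O\!\left(\tfrac\eta n\left(1+\|e^{t+1}\|^2+\|m^t\|^2\right)+\eta^2\|m^{t+1}\|^2\right).
$$

Put $D_s=\eta V_s+\tau\|m^s\|^2$. We sum over $t<s$ and use (5) and $\eta Z=\tau\nu^2$ to get

$$
F(x)-F(x^s)=\eta V_s+\tfrac\tau2\|m^s\|^2-\eta M_s+O\!\left(\tau\nu^2+(\eta+1/n)D_s\right).
$$

Since $\eta|M_s|\le(D_s+\tau\nu^2)/8$ and $\eta+1/n$ is small,

$$
\tfrac14D_s-C\tau\nu^2\le F(x)-F(x^s)\le2D_s+C\tau\nu^2. \tag{9}
$$

The Cauchy–Schwarz inequality also gives $\|x^s-x\|\le\eta\sum_{t=1}^n\|m^t\|\le\tau\rho$.

If the stage is accepted, then $D_n\ge\tau\rho^2$ and $\nu^2\le\rho^2/\lambda$. Thus (9) gives a decrease of at least $\tau\rho^2/5$, which implies (7). If it is rejected, then $\frac1n\sum_{s<n}D_s\le2\tau\rho^2\le2E$, and (8) follows from (9) and (3).

By (7), every stage starts at a value at most $F(x_{\rm init})$. By (9) and (3), its iterates then have values at most $F(x_{\rm init})+C\lambda^{-2}\le F(x_{\rm init})+1$. They therefore lie in $B_G$. □

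For a rejected stage, define the weights $p_t=\frac{2(n-t)}{n(n+1)}$ for $0\le t\le n$. They sum to one, $p_n=0$, and $p_t\le2/n$. Let

$$
\bar g=\sum_{t<n}p_t\nabla F(x^t).
$$

Put $\omega=\eta\theta=\ell/n$, and equip $\{0,\dots,n-1\}$ with the metric $\varrho(s,t)=\|x^s-x^t\|+\omega$ for $s\ne t$.

**Lemma 2.** *In a rejected stage, $\|\bar g\|\le6\theta$. Moreover, every map $t\mapsto w_t\in\mathbb R^d$ that is $\Lambda$-Lipschitz for $\varrho$ satisfies*

$$
\Big|\sum_{t<n}p_t\langle w_t,\nabla F(x^t)-\bar g\rangle\Big|\le32\Lambda E. \tag{10}
$$

*If the stage is at level $0$ and starts at $x$, then $\|\nabla F(x)\|\le\epsilon$.*

*Proof.* Let $A=\max_t\|w_t\|$, $c_t=p_tw_t$ and $c_n=0$. By (2),

$$
\nabla F(x^t)=n(m^{t+1}-m^t)+m^t-e^{t+1}.
$$

Summation by parts, with $m^0=0$, gives

$$
\sum_{t<n}\langle c_t,\nabla F(x^t)\rangle=\sum_{t=1}^n\langle c_{t-1}-c_t,\ nm^t-S_t\rangle+\sum_{t<n}\langle c_t,m^t\rangle .
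$$

By (5) and (3), $\|nm^t-S_t\|\le n(\|m^t\|+\theta)$. Since $\varrho(t-1,t)=\eta(\|m^t\|+\theta)$, we also have

$$
n\|c_{t-1}-c_t\|\le 2A/n+2\Lambda\eta(\|m^t\|+\theta).
$$

Using $\rho\le\theta$, we obtain

$$
\Big|\sum_{t<n}p_t\langle w_t,\nabla F(x^t)\rangle\Big|\le6A\theta+8\Lambda E. \tag{11}
$$

Taking $w$ constant in (11) gives $\|\bar g\|\le6\theta$. The left side of (10) is unchanged if $w_t$ is replaced by $w_t-w_0$, and for this map $A\le2\Lambda\ell$ by (8). Hence (11) and the bound on $\bar g$ give (10).

At level $0$ we have $\ell_0=\theta_0$. Thus (8) gives $\|\nabla F(x)-\bar g\|\le C\theta_0$, and so $\|\nabla F(x)\|\le C\epsilon/b\le\epsilon$. □

### A.3 A Sard theorem for the momentum

Fix a level. Choose a $\theta b^{-3}$-net of $B_{6\theta}$, contained in that ball, with at most $Cb^{3d}$ points. To each rejected stage assign a net point $g$ with $\|g-\bar g\|\le\theta b^{-3}$, and call it the *slope* of the stage. Let $q=2^d$ and $J=U^3+2$.

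**Lemma 3.** *Fix a net point $g$, a number $r\ge\ell$, and an axis-parallel cube $\mathcal Q$ of side $2r$. Put*

$$
h=F-\langle g,\cdot\rangle,\qquad \Gamma=\theta r/b^2+bE.
$$

*Consider the rejected stages with slope $g$ whose starting point $x$ lies in $\mathcal Q$. Their values $h(x)$ are covered by at most $Cb^{1/(qJ)}$ intervals of length $2\Gamma$.*

*Proof.* **Step 1: a witness with $q$ points.** For such a stage and for $t<n$, define the compact convex sets

$$
\mathcal K_t=\Big\{w\ \Big|\ \|w\|\le\sqrt b\,r,\ \ \langle w,\nabla h(x^t)\rangle\ge\tfrac\Gamma2-\sqrt b\,\big(|h(x^t)-h(x)|+E\big)\Big\}.
$$

Suppose they had a selection $w_t$ that is $\gamma\sqrt b$-Lipschitz for $\varrho$, with $\gamma$ as in Proposition 1. By (8) and $\|g\|\le6\theta$, we have $\sum_tp_t|h(x^t)-h(x)|\le CE$. Averaging the defining inequalities and applying (10) gives

$$
\tfrac\Gamma2-C\sqrt b\,E\le\sum_tp_t\langle w_t,\nabla F(x^t)-g\rangle\le32\gamma\sqrt b\,E+\sqrt b\,r\,\theta b^{-3}.
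$$

This implies $\Gamma\le C\Gamma/\sqrt b$, which is false for large $b$.

So either some $\mathcal K_t$ is empty or the finite selection hypothesis of Proposition 1 fails with $\Lambda=\sqrt b$. In both cases there are indices $t_1,\dots,t_q$, possibly repeated, such that

$$
\text{no vectors } w_i\in\mathcal K_{t_i}\text{ satisfy }\ \|w_i-w_j\|\le\sqrt b\,\big(\|x^{t_i}-x^{t_j}\|+\omega\big)\ \text{ for all } i,j. \tag{12}
$$

**Step 2: passage to polynomials.** Let $\zeta=1/(dq(q+1)J)$, so that $\zeta(k-1)=2U^3$. Cover $B_G$ by at most $Cb^{\zeta d}$ cubes of side $b^{-\zeta}$ that meet $B_G$, and call them *cells*. On each cell, a Taylor polynomial of degree $k-1$ approximates $h$ in value and in gradient to within $Cb^{-2U^3}\le\epsilon^3$.

Fix cells $\mathcal B_0,\dots,\mathcal B_q$, with polynomials $h_0,\dots,h_q$. There are at most $Cb^{\zeta d(q+1)}=Cb^{1/(qJ)}$ such choices. Let $\mathcal A$ be the set of tuples $(x,y_1,\dots,y_q)$ with $x\in\mathcal Q\cap\mathcal B_0$, $y_i\in\mathcal B_i$ and $\|y_i-x\|\le\ell$ for which the following system has no solution $(w_1,\dots,w_q)$:

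$$
\begin{gathered}
\|w_i\|\le\sqrt b\,r,\qquad \|w_i-w_j\|\le\sqrt b\,(\|y_i-y_j\|+\omega),\\
\langle w_i,\nabla h_i(y_i)\rangle\ge\Gamma-\sqrt b\,\big(|h_i(y_i)-h_0(x)|+E\big).
\end{gathered} \tag{13}
$$

Replacing the polynomials by $h$ changes the last inequality by at most $\sqrt b\,(r+2)\epsilon^3$. By (3), this is at most $2\Gamma/\sqrt b\le\Gamma/2$. A solution of (13) at $(x,x^{t_1},\dots,x^{t_q})$ would therefore contradict (12). So this tuple lies in $\mathcal A$ for some choice of cells.

The sets $\mathcal A$ belong to one semialgebraic family that depends only on $d$ and $k$. Its parameters are the coefficients of the polynomials, the cubes, and the scalars above. By Proposition 2, the set

$$
I=\{h_0(x)\mid(x,y_1,\dots,y_q)\in\mathcal A\}
$$

has at most $C$ components. Since $|h(x)-h_0(x)|\le\epsilon^3\le\Gamma/2$, it remains to show that each component has length at most $\Gamma$.

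**Step 3: differentiation along a curve of witnesses.** Suppose $[v,v+\Gamma]\subset I$. By Proposition 2(3), there is a curve

$$
s\in[0,1]\mapsto(x(s),y_1(s),\dots,y_q(s))\in\mathcal A\qquad\text{with}\qquad h_0(x(s))=v+\Gamma s,
$$

drawn from a fixed semialgebraic family. Put $\phi_i(s)=h_i(y_i(s))-h_0(x(s))$, so that $|\phi_i|\le C$.

By Proposition 2(4), each $\phi_i$ and each coordinate of $y_i$ and of $y_i-y_j$ is $\mathcal C^1$ and monotone on each of at most $C$ intervals that cover $[0,1]$ up to finitely many points. Each coordinate of $y_i$ ranges over an interval of length at most $4r$, and $\|y_i-y_j\|\le2\ell=2n\omega$. Integrating on each interval of monotonicity gives

$$
\int_0^1\frac{\|y_i'\|}{r}\,ds\le C,\qquad
\int_0^1\frac{\|y_i'-y_j'\|}{\|y_i-y_j\|+\omega}\,ds\le C\log(1+2n),\qquad
\int_0^1\frac{|\phi_i'|}{|\phi_i|+E}\,ds\le C\log\Big(1+\frac CE\Big).
$$

Each right-hand side is at most $C\log b$. Hence at some point $s$ of differentiability, the sum of all these integrands is at most $C\log b\le\sqrt b$.

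At this point the vectors $w_i=y_i'(s)$ satisfy the first line of (13). By the chain rule,

$$
\langle w_i,\nabla h_i(y_i)\rangle=\Gamma+\phi_i'\ge\Gamma-\sqrt b\,(|\phi_i|+E).
$$

They therefore solve (13), which contradicts the definition of $\mathcal A$. □

**Lemma 4.** *The rejected stages at any one level can be colored with at most $Cb^{3d+1}$ colors so that the following holds. Two stages of the same color have the same slope $g$, and their starting points $x,x'$ satisfy*

$$
|F(x)-F(x')-\langle g,x-x'\rangle|\le\frac{2\theta}{b}\|x-x'\|+3bE. \tag{14}
$$

*Proof.* Let $r_i=\ell b^i$ for $0\le i<J$. By (3), $r_{J-1}\ge b\ge2G$. The half-open cubes of side $2r_i$ with corners in $r_i\mathbb Z^d$ form $q$ partitions of $\mathbb R^d$. Any two points at distance at most $r_i$ lie in a common such cube.

For every slope and every cube, number the intervals given by Lemma 3. The color of a stage consists of its slope and of $qJ$ labels. For each scale and each partition, we take the cube containing the starting point $x$ and record the number of an interval containing $h(x)$. This uses at most $Cb^{3d}(Cb^{1/(qJ)})^{qJ}\le Cb^{3d+1}$ colors.

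Given two stages of the same color, take the least $i$ with $\|x-x'\|\le r_i$. Their starting points share a cube at this scale, and their values share an interval, so

$$
|h(x)-h(x')|\le2\theta r_i/b^2+2bE.
$$

If $i\ge1$, then $r_i\le b\|x-x'\|$. If $i=0$, then $\theta r_i=E$. Both cases give (14). □

### A.4 Nested cycles

**Lemma 5.** *If no stage at level $0$ is rejected, then every execution of $\mathrm{Cycle}(u)$ decreases $F$ by at least $\lambda E_u$.*

*Proof.* The thresholds decrease with the level. By (7), if $x$ and later $x'$ are current points during one execution of $\mathrm{Cycle}(v)$, then

$$
F(x)-F(x')\ge\tfrac15\theta_v\|x-x'\|. \tag{15}
$$

We use induction on $u$. Suppose the cycle contains a run without a rejection at some level $v\ge u-d$. By (7), the decrease is then at least

$$
\lambda^{d+2}E_v/5\ge\lambda^2E_u/5\ge\lambda E_u.
$$

For $u\le d$, any run at level $0$ qualifies. It remains to rule out the case in which $u_0:=u-d\ge1$ and every run at levels $u_0,\dots,u$ in this cycle ends in a rejection.

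**Claim.** *Let $u_0\le v\le u$. Each execution of $\mathrm{Cycle}(v)$ within the given cycle contains rejected stages, one at each level $j=u_0,\dots,v$, whose slopes $g_j$ have the following property. For some unit vectors $a_{u_0},\dots,a_v$,*

$$
\langle g_j,a_j\rangle\ge\frac{\theta_j}{10}\quad(u_0\le j\le v),\qquad |\langle g_j,a_i\rangle|\le\frac{C\theta_j}{b}\quad(u_0\le j<i\le v). \tag{16}
$$

We prove the Claim by induction on $v$. Each of the $b^U$ rounds of $\mathrm{Cycle}(v)$ contains a rejected stage at level $v$. If this stage starts at $z$, it is followed by an execution of $\mathrm{Cycle}(v-1)$ that also starts at $z$. When $v>u_0$, select rejected stages at levels $u_0,\dots,v-1$ in this subcycle according to the Claim. Let $\Delta$ be the decrease of $F$ during the subcycle. By the induction on $u$,

$$
b^2E_v=\lambda E_{v-1}\le\Delta\le 2G.
$$

Classify the rounds by $\lfloor\log_2\Delta\rfloor$ and by the colors of their stages at levels $u_0,\dots,v$. The number of classes is at most $Cb^{(3d+1)(d+1)}\log b<b^U$, so two rounds lie in the same class. Let the earlier one have data $(z,\Delta)$ and the later one $(z',\Delta')$. Denote their common slopes by $g_{u_0},\dots,g_v$, and put

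$$
\Phi=F(z)-F(z'),\qquad r=\|z-z'\|.
$$

The earlier subcycle takes place between the visits to $z$ and $z'$. Together with (15), this gives

$$
b^2E_v\le\Delta\le\Phi,\qquad\Delta'\le2\Phi,\qquad r\le5\Phi/\theta_v.
$$

By (14) at level $v$,

$$
|\Phi-\langle g_v,z-z'\rangle|\le13\Phi/b\le\Phi/2.
$$

Since $\|g_v\|\le6\theta_v$, it follows that $r>0$ and

$$
\Phi\le12\theta_vr. \tag{17}
$$

The unit vector $a_v=(z-z')/r$ satisfies $\langle g_v,a_v\rangle\ge\Phi/(2r)\ge\theta_v/10$.

Now let $u_0\le j<v$. Let $y$ and $y'$ be the starting points of the selected stages at level $j$ in the two subcycles. Applying (15) inside these subcycles, and then using $\theta_{v-1}=b\theta_v$ and (17), we get

$$
\|y-z\|+\|y'-z'\|\le\frac{5(\Delta+\Delta')}{b\theta_v}\le\frac{180\,r}{b}. \tag{18}
$$

We also have $0\le F(y)-F(y')\le\Phi+\Delta'\le3\Phi$ and $3bE_j\le\Phi$. By (17), $\Phi\le12\theta_jr/b$. Therefore (14) at level $j$ gives

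$$
|\langle g_j,y-y'\rangle|\le4\Phi+\frac{2\theta_j}{b}\|y-y'\|\le\frac{C\theta_jr}{b}.
$$

By (18) and $\|g_j\|\le6\theta_j$, the same bound holds for $|\langle g_j,z-z'\rangle|$, with a larger $C$. Thus $|\langle g_j,a_v\rangle|\le C\theta_j/b$.

Keep the stages and unit vectors of the earlier subcycle. Add the rejected stage at level $v$ of that round and the vector $a_v$. This proves the Claim.

For $v=u$, form the $(d+1)\times(d+1)$ matrix with entries $\langle g_j/\theta_j,a_i\rangle$. Its entries are bounded by $6$ in absolute value. By (16), its diagonal entries are at least $1/10$ and the entries above the diagonal are $O(1/b)$. Its determinant is therefore at least $10^{-d-1}-C/b>0$. But it is a matrix of inner products of vectors in $\mathbb R^d$, so its rank is at most $d$. This contradiction completes the induction on $u$. □

*Proof of Theorem 1.* The sample bound is (4). Suppose that $\mathcal G$ holds and that no stage at level $0$ is rejected. By Lemma 5, $\mathrm{Cycle}(U)$ decreases $F$ by at least

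$$
\lambda E_U=\lambda^{U+1}\epsilon^2b^{-2U-2}\ge b^{U^2-2U-2}>2G.
$$

This is impossible, because all iterates lie in $B_G$, where $|F|\le G$. Hence, on $\mathcal G$, the algorithm stops at a rejection at level $0$, and its output is $\epsilon$-stationary by Lemma 2. The probability bound is (6). □

### A.5 The lower bound for plain SGD

*Proof of Theorem 2.* Let $w=(3\epsilon)^{1/4}\le1/8$. Fix a smooth function $\psi\ge0$ that vanishes on $[-1,1]$ and equals $y^2$ for $|y|\ge2$. Define

$$
F(y,z)=(z^2-w^2)^2+w^3yz+\psi(y),\qquad x_{\rm init}=(0,w).
$$

These functions are coercive uniformly in $w$, and their derivatives are bounded on compact sets uniformly in $w$. So Assumption 1 holds with $G$ depending only on $k$. Let

$$
\mathcal R=\big\{(y,z)\ \big|\ |y|\le1,\ \big||z|-w\big|\le w/2\big\}.
$$

On $\mathcal R$ we have $|\partial_yF|=w^3|z|\ge w^4/2>\epsilon$. It therefore suffices to keep all computed points in $\mathcal R$.

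Outside $\mathcal R$ the oracle returns the exact gradient. On $\mathcal R$ the function is invariant under $(y,z)\mapsto(-y,-z)$, so we describe the oracle for $z>0$ and extend it by this symmetry.

**The exact step.** We have $\partial_zF=4z(z+w)(z-w)+w^3y$ and $3w^2\le4z(z+w)\le15w^2\le1$. Hence $\bar z=z-\eta\,\partial_zF$ satisfies

$$
|\bar z-w|\le(1-3\eta w^2)\frac w2+\eta w^3=\frac w2-\frac{\eta w^3}{2}. \tag{19}
$$

**Small step sizes.** If $\eta<11w^5$, the oracle returns the exact gradient. The new second coordinate stays in $[w/2,3w/2]$ by (19). The first coordinate changes by at most $11w^5\cdot\frac32w^4\le17w^9$.

**Large step sizes.** If $\eta\ge11w^5$, put $p=\eta w^2z\le\frac32\eta w^3$. The oracle returns the vector $\hat g$ for which

$$
(y,z)-\eta\hat g=\begin{cases}(y-w,\ -w)&\text{with probability }p\quad(\text{a jump}),\\[2pt] \big(y,\ \bar z+\frac{p}{1-p}(\bar z+w)\big)&\text{with probability }1-p.\end{cases}
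$$

The mean of this point is $(y-\eta w^3z,\ \bar z)$, so $\hat g$ is unbiased. We also have

$$
0\le\frac p{1-p}(\bar z+w)\le4\eta w^4\le\frac{\eta w^3}{2}.
$$

By (19), the second coordinate therefore stays in $[w/2,3w/2]$ when there is no jump. The two outcomes are at squared distance at most $w^2+(5w/2)^2$, so

$$
\mathbb E\|\hat g-\nabla F\|^2\le\frac{29}{4}\cdot\frac{p\,w^2}{\eta^2}\le\frac{11w^5}{\eta}\le1.
$$

Thus Assumption 2 holds with $\sigma=1$.

**Confinement.** A point computed in the first $N\le w^{-9}/20$ steps is joined to $x_{\rm init}$ by a chain of at most $N$ updates, whatever rollbacks were made. We argue by induction along this chain.

As long as the chain is in $\mathcal R$, each update preserves $\big||z|-w\big|\le w/2$, and the sign of $z$ changes exactly at the jumps. The jumps therefore change $y$ alternately by $-w$ and $+w$. Every other update changes $y$ by at most $17w^9$. Hence

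$$
|y|\le w+17Nw^9\le\frac18+\frac{17}{20}<1,
$$

and the chain never leaves $\mathcal R$. Since $w^{-9}=(3\epsilon)^{-9/4}$, the theorem follows. □
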